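\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\one}{\mathbf1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mean}[1]{\langle#1\rangle}

\begin{document}

\title[A dimension-free estimate of approximation]{A dimension-free estimate of approximation\\ of a function of a matrix\\ by an interpolation polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65F60; Secondary 47A12, 47A60, 41A05}
\keywords{function of a matrix, interpolation polynomial, algebraic numerical range, estimate}

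\begin{abstract}
Let matrices be measured in a submultiplicative norm with $\norm\one=1$, and let a compact convex set $K$ contain the algebraic numerical range of a matrix $A$ and the nodes $z_1,\dots,z_n$. For a function $f$ analytic near $K$ and its interpolation polynomial $p$, we show that
\[
\norm{f(A)-p(A)}\le\frac{\varkappa}{n!}\,\norm{\Omega(A)}\max_{z\in K}|f^{(n)}(z)|,
\qquad\Omega(z)=\prod_{k=1}^n(z-z_k),
\]
with $\varkappa=O(1+\ln n)$, uniformly in the norm, in the matrix and its size, in $K$, and in the nodes. The order $\ln n$ is optimal. If the centroid of the nodes lies at distance at least $110\diam K/n$ from the boundary of $K$, then the estimate holds with the best possible constant $\varkappa=1$.
\end{abstract}

\maketitle

\section*{Introduction}

A standard way to compute a function $f$ of a large matrix $A$ is to evaluate $p(A)$, where $p$ interpolates $f$ at some nodes $z_1,\dots,z_n$~\cite{Higham}. For a number $z$, the error satisfies the classical inequality (see~\cite{Davis})
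\begin{equation}\label{e:scalar}
|f(z)-p(z)|\le\frac{|\Omega(z)|}{n!}\max_{\co\{z_1,\dots,z_n,z\}}|f^{(n)}|,
\qquad\Omega(z)=\prod_{k=1}^n(z-z_k),
\end{equation}
where $\co$ denotes the convex hull. Extending a result of Mathias~\cite{Mathias} on Taylor polynomials, Kurbatov and Kurbatova~\cite{KK} proved that, in any norm,
\begin{equation}\label{e:KK}
\norm{f(A)-p(A)}\le\frac1{n!}
\max_{\substack{t\in[0,1]\\ \mu\in\co\{z_1,\dots,z_n\}}}
\bigl\lVert\Omega(A)f^{(n)}\bigl((1-t)\mu\one+tA\bigr)\bigr\rVert .
\end{equation}
A version for rational interpolation is given in~\cite{FKK}. The right-hand side of~\eqref{e:KK} involves a family of matrix functions, each of which is in general as hard to compute as $f(A)$. In this paper we replace them by the scalar maximum of $|f^{(n)}|$ over a convex set $K$ containing the nodes and the numerical range of $A$.

For the spectral norm, such a replacement is possible at the cost of the factor $2$. This follows from~\eqref{e:KK} and Crouzeix's inequality, proved with the constant $1+\sqrt2$ in~\cite{CP} and with the sharp constant $2$ in~\cite{Jin,LS}. For other norms, the factor obtained in this way depends on the size $N$ of the matrix. It is finite for each $N$~\cite{Kania}, but for the norms induced by $\ell^1$ and $\ell^\infty$ it is at least $\sqrt{N/6}$~\cite[Theorem 4.3]{BHSVW}. One can avoid this growth by enlarging $K$~\cite[Proposition 3.3]{BHSVW}, which in turn increases the maximum of $|f^{(n)}|$.

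We show that the interpolation error does not suffer from this growth. In every operator norm, a factor of order $\ln n$ is enough, whatever the size of the matrix and without enlarging $K$. If the centroid of the nodes is not too close to $\partial K$, no factor is needed, so that~\eqref{e:scalar} carries over to matrices with the same constant. The last assertion improves the factor $2$ for the spectral norm as well.

If, in addition, the numerical range lies in the convex hull of the nodes, our result says that \emph{only the value $t=0$ has to be kept in~\eqref{e:KK}}. This can reduce the bound by an arbitrarily large factor. In general the two estimates complement each other: when the numerical range is much larger than the spectrum, \eqref{e:KK} requires less of $f$ and may be smaller.

Section~\ref{s:estimate} contains the estimate (Theorem~\ref{t:main}), its variants for an arbitrary norm and for rational interpolation, and a comparison with~\eqref{e:KK}. In Section~\ref{s:sharp}, we show that the logarithm and the condition on the centroid are sharp up to numerical constants (Theorem~\ref{t:sharp}).

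\section{The estimate}\label{s:estimate}

We call a norm on the square complex matrices of a given size \emph{unital} if it is submultiplicative and $\norm\one=1$. Every induced norm is unital. The \emph{algebraic numerical range} of $A$ is
\[
V(A)=\{\,\xi(A):\ \xi\text{ is a linear functional},\ \norm\xi=\xi(\one)=1\,\}.
\]
For the spectral norm, it is the usual numerical range. We use the following facts, see~\cite[\S\S\,2--4]{BD} and~\cite[\S\,2]{BHSVW}. The set $V(A)$ is compact and convex, contains the spectrum $\sigma(A)$, and lies in every disk $|z-w|\le\norm{A-w\one}$. It is a single point only if $A$ is a multiple of $\one$. A compact convex set $K$ contains $V(A)$ if and only if
\begin{equation}\label{e:exp}
\norm{e^{\zeta A}}\le\max_{z\in K}|e^{\zeta z}|,\qquad\zeta\in\mathbb C.
\end{equation}
In this case the resolvent $R_\lambda=(\lambda\one-A)^{-1}$ satisfies
\begin{equation}\label{e:res}
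\norm{R_\lambda}\le1/\dist(\lambda,K),\qquad\lambda\notin K.
\end{equation}

Throughout, $K\subset\mathbb C$ is a compact convex set with more than one point, and it contains the nodes $z_1,\dots,z_n$, among which repetitions are allowed. We put
\begin{gather*}
D=\diam K,\qquad d=\diam\{z_1,\dots,z_n\},\\
c=(z_1+\dots+z_n)/n,\qquad\delta=\dist(c,\partial K),
\end{gather*}
and write $\ln^+x=\max\{\ln x,0\}$.

\begin{theorem}\label{t:main}
Let the norm be unital and $V(A)\subset K$. Let $f$ be analytic in a neighborhood of $K$, and let $p$ be the polynomial of degree less than $n$ that interpolates $f$ at $z_1,\dots,z_n$, counted with multiplicities. Then
\begin{equation}\label{e:main}
\norm{f(A)-p(A)}\le\frac{\varkappa}{n!}\,\norm{\Omega(A)}\max_{z\in K}|f^{(n)}(z)|
\end{equation}
holds with each of the following constants\/{\rm:}
\begin{itemize}
\item[(a)] $\varkappa=163+63\ln n$\/{\rm;}
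\item[(b)] $\varkappa=120+21\ln^+\dfrac{D}{\max\{d,n\delta\}}$, provided $\max\{d,n\delta\}>0$\/{\rm;}
\item[(c)] $\varkappa=1$, provided $n\delta\ge110D$.
\end{itemize}
\end{theorem}

The constant in (c) cannot be lowered, since $f=\Omega$ gives equality. The other numerical constants have not been optimized; note that (c) applies only when $n\ge220$.

The error equals $\Omega(A)g(A)/n!$, where $g/n!$ is a divided difference of $f$. We first show that a function of $A$ can be estimated through its \emph{derivative} on $K$, with no dependence on the dimension (Lemmas~\ref{l:area} and~\ref{l:calculus}). We then estimate $g'$ (Lemma~\ref{l:g}). Nodes clustered near one boundary point require a separate argument (Lemma~\ref{l:Landau}).

In the lemmas, the norm is unital and $V(A)\subset K$. We denote by $B(w,r)$ an open disk, by $dS$ the area element, and by $P\lambda$ the point of $K$ nearest to $\lambda$. We also set
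\[
\rho(\lambda)=\max_k|\lambda-z_k|.
\]
The maps $P$, $\rho$, and $\dist(\cdot,K)$ are $1$-Lipschitz.

Weak integrals of resolvents are a familiar tool in the functional calculus of semigroup generators, see~\cite{BGT}. In the next lemma we use all supporting half-planes of $K$ at once. They are parametrized by a surrounding circle, as in Dudley's approximation of convex sets~\cite{Dudley}.

\begin{lemma}\label{l:area}
For every $w\in K$, $r>0$, and every linear functional $\xi$,
\[
\frac1\pi\int_{B(w,r)\setminus K}|\xi(R_\lambda)|\,dS\le14\,r\norm\xi .
\]
\end{lemma}

\begin{proof}
Let $\norm\xi=1$, $\varphi(\lambda)=|\xi(R_\lambda)|$, and $E=B(w,r)\setminus K$. Let $C$ be the circle $|y-w|=2r$. For $y\in C\setminus K$, define
\[
\ell_y(\lambda)=\Real\bigl(\bar\nu(\lambda-Py)\bigr),\qquad\nu=\frac{y-Py}{|y-Py|}.
\]
Then $\ell_y\le0$ on $K$ and $\ell_y\le r$ on $E$.

Choose coordinates in which $\ell_y(\lambda)=\Real\lambda$. By~\eqref{e:exp}, $\norm{e^{tA}}\le1$ for $t\ge0$, and $R_\lambda=\int_0^\infty e^{-\lambda t}e^{tA}\,dt$ for $\Real\lambda>0$. By Plancherel's theorem, the integral of $\varphi^2$ over the line $\ell_y=s>0$ is at most $2\pi\int_0^\infty e^{-2st}\,dt=\pi/s$. Hence the weight
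\[
W(\lambda)=\int_{C\setminus K}\max\{\ell_y(\lambda),0\}^{1/4}\,|dy|
\]
satisfies
\begin{equation}\label{e:W}
\int_E\varphi^2W\,dS\le4\pi r\int_0^rs^{1/4}\,\frac\pi s\,ds=16\pi^2r^{5/4}.
\end{equation}

Next we estimate $W$ from below. Fix $\lambda\in E$ and put $s=\dist(\lambda,K)\le r$. The ray from $P\lambda$ through $\lambda$ meets $C$, beyond $\lambda$, at a point $y_0$, and
\[
s_0:=\dist(y_0,K)=s+|y_0-\lambda|\ge s+r.
\]
Let $y\in C$ be at arc distance $x\le\sqrt{2rs}$ from $y_0$. Then $s_0^2-x^2\ge r^2$, and in particular $y\notin K$. With $b=|y-Py|$, we have
\[
x^2\ge|y_0-y|^2=|y_0-Py|^2-2b\,\ell_y(y_0)+b^2\ge s_0^2-2b\,\ell_y(y_0)+b^2.
\]
Therefore $\ell_y(y_0)\ge(s_0^2-x^2+b^2)/(2b)\ge\sqrt{s_0^2-x^2}$, and
\[
\ell_y(\lambda)\ge\ell_y(y_0)-(s_0-s)\ge s-\frac{x^2}{s_0+\sqrt{s_0^2-x^2}}\ge s-\frac{x^2}{2r}.
\]
Integrating over these $y$, we obtain
\[
W(\lambda)\ge s^{1/4}\sqrt{2rs}\int_{-1}^1(1-u^2)^{1/4}\,du\ge\frac\pi2\sqrt{2r}\,s^{3/4}.
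\]

The part of the curve $\dist(\lambda,K)=s$ inside $B(w,r)$ lies on the boundary of a convex subset of this disk, so its length is at most $2\pi r$. By the coarea formula,
\[
\int_E\frac{dS}W\le\frac{2\pi r}{\frac\pi2\sqrt{2r}}\int_0^rs^{-3/4}\,ds=8\sqrt2\,r^{3/4}.
\]
Together with~\eqref{e:W} and the Cauchy--Schwarz inequality, this gives
$\bigl(\int_E\varphi\,dS\bigr)^2\le128\sqrt2\,\pi^2r^2<(14\pi r)^2$.
\end{proof}

For $0<a\le2D$ and $0\le x\le2D$, we have
\[
\frac1{\max\{x,a\}}=\frac1{2D}+\int_{\max\{x,a\}}^{2D}\frac{dr}{r^2}.
\]
Hence Lemma~\ref{l:area} and Fubini's theorem imply
\begin{equation}\label{e:log}
\frac1\pi\int_{B(z_1,2D)\setminus K}\frac{|\xi(R_\lambda)|\,dS}{\max\{|\lambda-z_1|,a\}}
\le14\norm\xi\Bigl(1+\ln\frac{2D}a\Bigr).
\end{equation}

The following lemma uses Dyn'kin's method of nonanalytic extension~\cite{Dynkin}.

\begin{lemma}\label{l:calculus}
Let $g$ be analytic in a neighborhood of $K$.
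\begin{itemize}
\item[(i)] For every $w\in K$, one has $\norm{g(A)-g(w)\one}\le14D\max_K|g'|$.
\item[(ii)] Let $0<\varepsilon\le D$ and $\rho_\varepsilon=\max\{\rho,\varepsilon\}$. If $|g|\le1$ and $\rho_\varepsilon|g'|\le2$ on $K$, then for every linear functional $\xi$
\[
|\xi(g(A))|\le\norm\xi+\frac3{2\pi}\int_{B(z_1,2D)\setminus K}\frac{|\xi(R_\lambda)|}{\rho_\varepsilon(\lambda)}\,dS.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $B\supset K$ be an open disk, and let $G$ be a Lipschitz function on $\overline B$ that coincides with $g$ on $K$. Since $\bar\partial G=0$ almost everywhere on $K$, the Cauchy--Pompeiu formula reads
\[
g(z)=\frac1{2\pi i}\int_{\partial B}\frac{G(\lambda)\,d\lambda}{\lambda-z}
-\frac1\pi\int_{B\setminus K}\frac{\bar\partial G(\lambda)}{\lambda-z}\,dS,\qquad z\in K.
\]
It can be differentiated at interior points of $K$. Applying~\eqref{e:res} along an outer normal shows that the poles of $R_\lambda$ on $\partial K$ are simple. Thus the partial fraction expansion of $R_\lambda$ yields
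\begin{equation}\label{e:CP}
g(A)=\frac1{2\pi i}\int_{\partial B}G(\lambda)R_\lambda\,d\lambda
-\frac1\pi\int_{B\setminus K}\bar\partial G(\lambda)R_\lambda\,dS.
\end{equation}
Outside $K$, the map $P$ is constant along the normals and is $1$-Lipschitz in the perpendicular direction. Consequently,
\begin{equation}\label{e:dbar}
|\bar\partial(g\circ P)(\lambda)|\le\tfrac12|g'(P\lambda)|\qquad\text{for almost all }\lambda\notin K.
\end{equation}

(i) We may assume that $g(w)=0$. Put $L=\max_K|g'|$, $G=g\circ P$, and $B=B(w,3D/2)$. On $\partial B$ we have $|G|\le DL$ and $\norm{R_\lambda}\le2/D$, so the first term in~\eqref{e:CP} has norm at most $3DL$. By~\eqref{e:dbar} and Lemma~\ref{l:area}, the value of any functional of norm one on the second term is at most $\frac L2\cdot14\cdot\frac{3D}2=10.5DL$ in modulus. The assertion follows from the Hahn--Banach theorem.

(ii) Put $s=\dist(\cdot,K)$, $u=\rho_\varepsilon\circ P$, and
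\[
G=\frac u{u+s}\cdot(g\circ P),\qquad B=B(z_1,2D).
\]
On $\partial B$ we have $s\ge D\ge u$. Hence $|G|\le1/2$ and $\norm{R_\lambda}\le1/D$ there, and the first term in~\eqref{e:CP} has norm at most $1$. Since $u$ and $s$ are $1$-Lipschitz, the gradient of $u/(u+s)$ is bounded by $1/(u+s)$. Therefore, by~\eqref{e:dbar}, almost everywhere outside $K$
\[
|\bar\partial G|\le\frac1{2(u+s)}+\frac u{u+s}\cdot\frac1u=\frac3{2(u+s)}\le\frac3{2\rho_\varepsilon}.
\]
It remains to substitute this into~\eqref{e:CP}.
\end{proof}

From now on, $g$ is the normalized divided difference
\[
g(z)=n!\,f[z_1,\dots,z_n,z].
\]
It is analytic near $K$, and
\begin{equation}\label{e:error}
f(A)-p(A)=\tfrac1{n!}\,\Omega(A)g(A).
\end{equation}
Let $\mean\cdot$ denote the mean value over the simplex $t_0,\dots,t_n\ge0$, $t_0+\dots+t_n=1$. We write $h=f^{(n)}$, $z_0=z$, and $\zeta=\sum_{k=0}^nt_kz_k$. The Hermite--Genocchi formula, which is also the starting point of~\cite{KK}, states that
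\begin{equation}\label{e:HG}
g(z)=\mean{h(\zeta)},\qquad\text{whence}\qquad g'(z)=\mean{t_0h'(\zeta)}.
\end{equation}

The proof of (ii) below integrates by parts over the simplex, in the manner of Stein's method. The function $\ln U_3$ appearing in it is, up to normalization, the universal barrier of Nesterov and Nemirovskii~\cite{NN}.

\begin{lemma}\label{l:g}
Let $|f^{(n)}|\le1$ on $K$, $z\in K$, and $\Delta=\diam\{z,z_1,\dots,z_n\}$. Then
\begin{itemize}
\item[(i)] $|g(z)|\le1$ and $\rho(z)|g'(z)|\le2$\/{\rm;}
\item[(ii)] $\bigl((n-1)\delta-25\Delta\bigr)|g'(z)|\le3\bigl(1-|g(z)|^2\bigr)$\/{\rm;}
\item[(iii)] $n\delta|g'(z)|\le106$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By the Hermite--Genocchi formula, every divided difference of order $n$ at points of $K$ is bounded by $1/n!$. This gives the first inequality. Further, $g'(z)=n!\,f[z_1,\dots,z_n,z,z]$, and
\[
(z-z_k)f[z_1,\dots,z_n,z,z]=f[z_1,\dots,\widehat{z_k},\dots,z_n,z,z]-f[z_1,\dots,z_n,z],
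\]
where the hat marks an omitted node. This gives the second one.

(ii) We may assume that $(n-1)\delta>25\Delta$ and $c=0$. We may also assume that $z_0,\dots,z_n$ are interior points of $K$: otherwise we multiply them by $\theta<1$ and let $\theta\to1$. Put $q=\Delta/\delta$, so that $n>25q$.

Consider the polar set
\[
K^\circ=\{\,y:\ \ell_y\ge0\text{ on }K\,\},\qquad\text{where now}\quad\ell_y(\zeta)=1-\Real(\bar y\zeta).
\]
It is convex, has interior points, and lies in the disk $|y|\le1/\delta$. For $\zeta$ in the interior of $K$, define
\[
\tau(\zeta)=\min_{y\in K^\circ}\ell_y(\zeta)>0,\qquad
U_j(\zeta)=\int_{K^\circ}\ell_y(\zeta)^{-j}\,dS(y),\qquad v(\zeta)=1-|h(\zeta)|^2.
\]
By the bipolar theorem, $\zeta\in(1-\tau)K$. Hence $K$ contains $\zeta+\tau K$, and thus the disk $B(\zeta,\delta\tau)$. The Schwarz--Pick lemma, and differentiation of $U_3$, now give
\begin{equation}\label{e:grad}
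|h'|\le\frac v{\delta\tau},\qquad|\nabla v|\le\frac{2v}{\delta\tau},\qquad
|\nabla U_3|\le\frac{3U_4}\delta\le\frac{3U_3}{\delta\tau}.
\end{equation}
For fixed $\zeta$, let the minimum defining $\tau$ be attained at $y_*$. The vector field $y\mapsto(y-y_*)\ell_y^{-3}$ has nonnegative flux out of the convex set $K^\circ$. Its divergence is $2\ell_y^{-3}-3(\ell_y-\tau)\ell_y^{-4}=3\tau\ell_y^{-4}-\ell_y^{-3}$. Therefore
\begin{equation}\label{e:U}
U_4/U_3\ge1/(3\tau).
\end{equation}

Let $e_0,\dots,e_n$ be the vertices of the simplex, and let $F\ge0$ be a smooth function of $\zeta$. Denote by $\partial_kF$ its derivative along the vector $z_k-\zeta$; then $|\partial_kF|\le\Delta|\nabla F|$. The vector field $t_0t_kF(\zeta)(e_k-t)$ is tangent to all faces of the simplex, so its divergence has mean zero. This divergence equals
\[
m_kt_0F-(n+2)t_0t_kF+t_0t_k\,\partial_kF,
\]
where $m_0=2$ and $m_k=1$ for $k\ge1$. Thus
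\[
\mean{t_0F}\le(n+2)\mean{t_0t_kF}+\Delta\mean{t_0t_k|\nabla F|},\qquad k=0,\dots,n.
\]
We multiply these inequalities by $\ell_y(z_k)\ge0$ and add them. Since $\sum_{k=1}^n\ell_y(z_k)=n$ and $\sum_{k=0}^nt_k\ell_y(z_k)=\ell_y(\zeta)$, we obtain
\begin{equation}\label{e:Stein}
n\mean{t_0F}\le(n+2)\mean{t_0\ell_yF}+\Delta\mean{t_0\ell_y|\nabla F|}.
\end{equation}

Take $F=v\ell_y^{-4}/U_3$. By~\eqref{e:grad}, $\Delta|\nabla F|\le q(5/\tau+4/\ell_y)F$. Put $X=\mean{t_0v/\tau}$. Integrating~\eqref{e:Stein} over $y\in K^\circ$, we arrive at
\[
(n-4q)\mean{t_0vU_4/U_3}\le(n+2)\mean{t_0v}+5qX.
\]
By~\eqref{e:U}, it follows that
\[
(n-19q)X\le3(n+2)\mean{t_0v}.
\]
In the same way, the field $t_0v(\zeta)(e_0-t)$ and~\eqref{e:grad} give
\[
(n+1)\mean{t_0v}=\mean v+\mean{t_0\,\partial_0v}\le\mean v+2qX.
\]
We combine the last two inequalities and use $(n-19q)\frac{n+1}{n+2}\ge n-1-19q$. The result is
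\[
(n-1-25q)X\le3\mean v.
\]
Finally, \eqref{e:HG} and~\eqref{e:grad} show that $\delta|g'(z)|\le X$ and $\mean v\le1-|g(z)|^2$. This proves (ii).

(iii) Since $\Delta\le2\rho(z)$, assertions (i) and (ii) imply $(n-1)\delta|g'(z)|\le103$. Moreover, $\delta\le\rho(z)+\dist(z,\partial K)$, so (i) and Cauchy's inequality imply $\delta|g'(z)|\le3$. We add the two estimates.
\end{proof}

The last lemma consists of two inequalities of Landau--Kolmogorov type.

\begin{lemma}\label{l:Landau}
Let $w\notin K$ and $\rho(w)\le a$. Put $r=\norm{\Omega(A)}^{1/n}$ and $\Omega_1(z)=\Omega(z)/(z-z_1)$. Then
\begin{itemize}
\item[(i)] $\norm{A-w\one}\le8n^2\max\{r,na\}$\/{\rm;}
\item[(ii)] if $r\ge2na$, then $\norm{\Omega_1(A)}\le8nr^{n-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
After a translation and a rotation, $w=0$ and $K$ lies in the left half-plane. Then $|z_k|\le a$, and $\norm{R_s}\le1/s$ for $s>0$.

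(i) Put $b=\max\{r,na\}$. For $n=1$ we have $\norm A\le r+a$. Let $n\ge2$. The function
\[
Q(u)=u^{n-1}\bigl(\Omega(1/u)\one-\Omega(A)\bigr)R_{1/u}=\one+u(A-nc\one)+\cdots
\]
is a matrix polynomial of degree at most $n-1$. For $0<u\le1/b$,
\[
\norm{Q(u)}\le(1+au)^n+(ru)^n\le e+1.
\]
Markov's inequality~\cite{BE} states that a polynomial of degree $m$ bounded by $M$ on an interval of length $l$ has derivative bounded there by $2m^2M/l$. By the Hahn--Banach theorem, it holds for matrix polynomials too. Hence $\norm{A-nc\one}\le2(e+1)(n-1)^2b$. Since $|nc|\le b$, we obtain (i).

(ii) Put $s=r/2$ and $T=(s-z_1)R_s$. Then $a/s\le1/n$, $\norm T\le1+1/n$, and $\one-T=-(A-z_1\one)R_s$. Therefore
\[
\Omega_1(A)=\Omega_1(A)T^{n-1}-\Omega(A)R_s\sum_{j=0}^{n-2}T^j.
\]
The first term is the product of the $n-1$ matrices
\[
(A-z_k\one)T=(s-z_1)\bigl((s-z_k)R_s-\one\bigr),\qquad k=2,\dots,n,
\]
each of norm at most $r(1+\frac1n)(1+\frac1{2n})$. So its norm is at most $e^{3/2}r^{n-1}$. The second term has norm at most $2(e-1)nr^{n-1}$. Since $e^{3/2}+2(e-1)<8$, we obtain (ii).
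\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By homogeneity, it suffices to prove that $|f^{(n)}|\le1$ on $K$ implies $\norm{\Omega(A)g(A)}\le\varkappa\norm{\Omega(A)}$, see~\eqref{e:error}.

(c) Let $w$ be a point at which $|g|$ attains its minimum on $K$. We have $(n-1)\delta-25D\ge84D$. Hence Lemma~\ref{l:g}(ii) and the inequality $1-x^2\le2(1-x)$ give
\[
\max_K|g'|\le\frac{1-|g(w)|}{14D}.
\]
By Lemma~\ref{l:calculus}(i),
\[
\norm{g(A)}\le|g(w)|+\bigl(1-|g(w)|\bigr)=1.
\]
(This last step follows the proof of Bohr's inequality, whose operator form is due to Katsnelson and Matsaev~\cite{KM}.)

(b) Put $a=\min\bigl\{D,\max\{d,n\delta\}/53\bigr\}$. Since $\rho\ge d/2$, Lemma~\ref{l:g}(i),\,(iii) shows that Lemma~\ref{l:calculus}(ii) applies with $\varepsilon=a$. By~\eqref{e:log},
\[
\norm{g(A)}\le22+21\ln\frac{2D}a\le22+21\ln106+21\ln^+\frac D{\max\{d,n\delta\}},
\]
and $22+21\ln106<120$.

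(a) We may replace $K$ by the smaller set $\co\bigl(V(A)\cup\{z_1,\dots,z_n\}\bigr)$. Indeed, if this set is a point, then $A=z_1\one$ and there is nothing to prove. Put
\[
\omega=\norm{\Omega(A)},\qquad a=D/(128n^3).
\]
Let $\norm\xi=1$. By Lemma~\ref{l:g}(i), Lemma~\ref{l:calculus}(ii) applies with a sufficiently small $\varepsilon$. We use it for the functional $Y\mapsto\xi(\Omega(A)Y)$, whose norm is at most $\omega$:
\[
|\xi(\Omega(A)g(A))|\le\omega+\tfrac32J,\qquad
J=\frac1\pi\int_{B(z_1,2D)\setminus K}\frac{|\xi(\Omega(A)R_\lambda)|}{\rho(\lambda)}\,dS.
\]
By~\eqref{e:log}, the set where $\rho\ge a$ contributes at most $14\omega\bigl(1+\ln(256n^3)\bigr)$ to $J$.

Suppose that the remaining set is not empty, so that $\rho(w)<a$ for some $w\notin K$. By Lemma~\ref{l:Landau}(i), the disk with center $w$ and radius $8n^2\max\{r,na\}$ contains $V(A)$ and the nodes, and hence contains $K$. Thus $128n^3a=D\le16n^2\max\{r,na\}$, which forces $r\ge8na$. Now Lemma~\ref{l:Landau}(ii) gives
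\[
a\norm{\Omega_1(A)}\le8na\,r^{n-1}\le r^n=\omega.
\]
The set where $\rho<a$ lies in $B(z_1,a)$. Besides, $\rho(\lambda)\ge|\lambda-z_1|$ and
\[
\Omega(A)R_\lambda=(\lambda-z_1)\Omega_1(A)R_\lambda-\Omega_1(A).
\]
By Lemma~\ref{l:area}, the contribution of this set to $J$ is at most
\[
\frac1\pi\int_{B(z_1,a)\setminus K}\Bigl(|\xi(\Omega_1(A)R_\lambda)|+\frac{\norm{\Omega_1(A)}}{|\lambda-z_1|}\Bigr)dS
\le16a\norm{\Omega_1(A)}\le16\omega.
\]
Altogether,
\[
\norm{\Omega(A)g(A)}\le\bigl(46+21\ln(256n^3)\bigr)\omega\le(163+63\ln n)\,\omega.\qedhere
\]
\end{proof}

Like~\eqref{e:KK}, assertion (c) has a form that is valid for any norm and refers to the spectrum instead of the numerical range.

\begin{corollary}\label{c:any}
Let the norm on matrices be arbitrary, and let $f$ be analytic in a neighborhood of $K$. Assume that $\sigma(A)\subset K$ and that the eigenvalues on $\partial K$ are semisimple. Then the number
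\[
\Gamma=\sup_{\zeta\in\mathbb C,\ Y\ne0}\frac{\norm{e^{\zeta A}Y}}{\norm Y\max_{z\in K}|e^{\zeta z}|}
\]
is finite. If $n\delta\ge110\,\Gamma D$, then~\eqref{e:main} holds with $\varkappa=1$. In particular, if these assumptions hold for $K=\co\{z_1,\dots,z_n\}$, then~\eqref{e:KK} remains true with $t=0$ in place of $t\in[0,1]$.
\end{corollary}

\begin{proof}
The Jordan form shows that $\Gamma<\infty$, and $\zeta=0$ shows that $\Gamma\ge1$. Put $M(\zeta)=\max_{z\in K}|e^{\zeta z}|$ and
\[
\norm Y'=\sup_\zeta\frac{\norm{e^{\zeta A}Y}}{M(\zeta)},\qquad
\norm Z''=\sup_{Y\ne0}\frac{\norm{ZY}'}{\norm Y'}.
\]
Then $\norm Y\le\norm Y'\le\Gamma\norm Y$, and hence $\norm{ZY}\le\Gamma\norm Z''\norm Y$. The norm $\norm\cdot''$ is unital. It satisfies~\eqref{e:exp}, because $M(\zeta+\eta)\le M(\zeta)M(\eta)$.

Let $|f^{(n)}|\le1$ on $K$, and choose $w$ as in the proof of (c). Now $(n-1)\delta-25D\ge84\Gamma D$, so the same argument gives $\norm{g(A)-g(w)\one}''\le(1-|g(w)|)/\Gamma$. Therefore $\norm{g(A)\Omega(A)}\le\norm{\Omega(A)}$.
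\end{proof}

The next corollary is the corresponding counterpart of the estimate from~\cite{FKK}.

\begin{corollary}\label{c:rational}
Under the assumptions of Theorem~\ref{t:main}, let a rational function $u/v$ with $\deg u<n$ interpolate $f$ at the nodes, and let the polynomial $v$ have no zeros at the nodes or on $\sigma(A)$. Then, with $\varkappa$ from {\rm(b)} or {\rm(c)} under the respective condition,
\[
\norm{f(A)-u(A)v(A)^{-1}}\le\frac\varkappa{n!}\,\norm{\Omega(A)v(A)^{-1}}\max_K|(vf)^{(n)}|.
\]
\end{corollary}

\begin{proof}
The polynomial $u$ interpolates $vf$. Hence the error equals $g(A)\Omega(A)v(A)^{-1}/n!$, where $g$ is built from $vf$. The proofs of (b) and (c) estimate $\norm{g(A)}$ itself.
\end{proof}

We now compare the two estimates. In both examples, $n\ge221$ is fixed, $\Omega(z)=z^n+\cos^{-n}(\pi/n)$, and $K$ is the convex hull of the roots of $\Omega$. This is a regular polygon circumscribed about the unit disk, with one side on the line $\Real z=1$. Here $\delta=1$ and $D\le2/\cos(\pi/n)$, so (c) applies whenever $V(A)$ lies in the closed unit disk.

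\begin{example}
Take the spectral norm, $A=\left(\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\right)$, and $f^{(n)}(z)=z$. Then $V(A)$ is the closed unit disk and $\Omega(A)$ is a multiple of $\one$. The value $t=1$ shows that the right-hand side of~\eqref{e:KK} is at least $2\cos(\pi/n)$ times that of~\eqref{e:main}. So (c) cannot be deduced from~\eqref{e:KK}, even for the spectral norm. By Crouzeix's inequality, this ratio never exceeds $2$ in that norm.
\end{example}

\begin{example}
Take the maximum row sum norm, the nilpotent Jordan block $A$ of size $N$, and $f^{(n)}(z)=(1+\varepsilon-z)^i$ with $\varepsilon>0$. We have $\norm A\le1$ and $|f^{(n)}|\le e^{\pi/2}$ on $K$. Thus the right-hand side of~\eqref{e:main} is bounded uniformly in $N$ and $\varepsilon$.

The norm in~\eqref{e:KK} at $t=1$ is the sum of the moduli of the first $N$ Taylor coefficients of $\Omega(z)(1+\varepsilon-z)^i$. The function $\Omega(z)(1-z)^i$ has no limit at $z=1$, so its coefficients are not absolutely summable. Letting $\varepsilon\to0$ and then $N\to\infty$, we see that the right-hand side of~\eqref{e:KK} is unbounded.
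\end{example}

\section{Sharpness of the estimate}\label{s:sharp}

One family of matrices shows that all three parts of Theorem~\ref{t:main} have the correct order. Its construction uses the classical estimate of approximation by exponential sums in terms of a Blaschke product, known from the quantitative M\"untz theorem, see~\cite{BE}.

\begin{theorem}\label{t:sharp}
Let $n\ge3$, $1/n\le\delta\le1$, $z_1=\dots=z_n=0$, and
\[
K=\{\,z:\ |z|\le11n,\ \Real z\ge-\delta\,\}.
\]
There exist a matrix $A$, an induced norm, and a function $f$ analytic near $K$ such that $V(A)\subset K$, $\Omega(A)=\one$, $f^{(n)}\not\equiv0$, and
\[
\norm{f(A)-p(A)}\ge\Bigl(\frac1{63}\ln\frac1\delta-1\Bigr)\frac1{n!}\max_K|f^{(n)}|.
\]
\end{theorem}

Here $d=0$, $\dist(c,\partial K)=\delta$, and $D/(n\delta)=22/\delta$. Hence the logarithm in (b) cannot be replaced by a function of slower growth. The choice $\delta=1/n$ shows that the best constant depending only on $n$ lies between $\frac1{63}\ln n-1$ and $63\ln n+163$. A small fixed $\delta$ shows that, however large $n$ is, the number $110$ in (c) cannot be replaced by an arbitrarily small positive number.

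\begin{proof}
Let $\Lambda=\{\,\lambda:\ \lambda^n=1,\ \Real\lambda>0\,\}$. Consider the linear span of the functions $t\mapsto e^{-\lambda t}$, $\lambda\in\Lambda$, with the supremum norm on $[0,\infty)$. Let $A$ be the operator $-d/dt$ on this space. Then $\Omega(A)=A^n=\one$.

For $t\ge0$, the operator $e^{-tA}$ is a shift, so $\norm{e^{-tA}}\le1$. Hence $V(A)$ lies in the closed right half-plane. By Taylor's formula, $\sum_{k<n}(-tA)^k/k!$ differs from $e^{-tA}$ by at most $t^n/n!$ in norm. So this polynomial is bounded by $2$ on $[0,n/e]$, and Markov's inequality gives $\norm A\le4en<11n$. Thus $V(A)\subset K$.

Let $f^{(n)}(z)=(z+2\delta)^i$ in the half-plane $\Real z>-2\delta$. There $|f^{(n)}|\le e^{\pi/2}<5$. By~\eqref{e:HG},
\[
g(z)=n\int_0^1(1-t)^{n-1}(tz+2\delta)^i\,dt,
\]
so $|g|\le5$ for $\Real z\ge0$. Put
\[
\gamma=n\int_0^1(1-t)^{n-1}t^i\,dt=\prod_{k=1}^n\frac k{k+i};
\qquad\text{then}\quad|\gamma|^2\ge\frac\pi{\sinh\pi}>\frac14.
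\]
For $x,y>0$ we have $|(x+y)^i-x^i|\le\ln(1+y/x)\le\sqrt{y/x}$. Also $n\int_0^1(1-t)^{n-1}t^{-1/2}\,dt\le2\sqrt n$, because the probability density $n(1-t)^{n-1}$ is bounded by $n$. Consequently,
\begin{equation}\label{e:gamma}
|g(s)-\gamma s^i|\le3\sqrt{n\delta/s},\qquad s>0.
\end{equation}

Let $\Theta(z)=\prod_{\lambda\in\Lambda}(z-\lambda)/(z+\bar\lambda)$ and $s>1$. For a function $u$ that is analytic near the closed right half-plane and bounded on it, we integrate
\[
\frac{\Theta(s)}{\Theta(z)}\cdot\frac{2s\,u(z)}{z^2-s^2}
\]
along the imaginary axis, where $|\Theta|=1$. The residue theorem provides numbers $c_\lambda(s)$, independent of $u$, such that
\begin{equation}\label{e:quad}
\Bigl|u(s)-\sum_{\lambda\in\Lambda}c_\lambda(s)u(\lambda)\Bigr|\le|\Theta(s)|\sup_{\Real z\ge0}|u(z)|.
\end{equation}
To estimate $\Theta(s)$, note that
\[
\Bigl|\frac{s-\lambda}{s+\bar\lambda}\Bigr|^2=1-\frac{4s\Real\lambda}{|s+\bar\lambda|^2}\le1-\frac{\Real\lambda}s,
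\qquad
\sum_{\lambda\in\Lambda}\Real\lambda\ge\frac12\sum_{\lambda^n=1}(\Real\lambda)^2=\frac n4.
\]
(The second inequality holds because the sum of all $n$th roots of unity is zero.) Hence $|\Theta(s)|\le e^{-n/(8s)}\le8s/n$.

Put $m=\lfloor\frac1\pi\ln\frac1{9\delta}\rfloor$. If $m<1$, the asserted lower bound is negative, so let $m\ge1$. The points $s_k=n\delta e^{\pi k}$, $k=1,\dots,m$, satisfy $1<s_k\le n/9$ and $s_k^i=(-1)^k(n\delta)^i$. Summing geometric series, we obtain
\[
\sum_{k=1}^m|\Theta(s_k)|\le1,\qquad\sum_{k=1}^m3\sqrt{n\delta/s_k}\le1.
\]
Consider the following element of our space:
\[
\psi(t)=\sum_{k=1}^m(-1)^k\sum_{\lambda\in\Lambda}c_\lambda(s_k)e^{-\lambda t}.
\]
The alternating sum $\sum_k(-1)^ke^{-s_kt}$ is bounded by $1$ in modulus. So~\eqref{e:quad} with $u(z)=e^{-tz}$ gives $\norm\psi\le2$. On the other hand, \eqref{e:quad} with $u=g$ and~\eqref{e:gamma} give
\[
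|(g(A)\psi)(0)|\ge\Bigl|\sum_{k=1}^m(-1)^kg(s_k)\Bigr|-5\ge|\gamma|m-6\ge\frac m2-6.
\]
Thus $\norm{g(A)}\ge(m-12)/4$. Since $\max_K|f^{(n)}|\le5$ and $m\ge\frac1\pi\ln\frac1\delta-2$, we conclude from~\eqref{e:error} that
\[
\frac{n!\,\norm{f(A)-p(A)}}{\max_K|f^{(n)}|}\ge\frac{m-12}{20}\ge\frac1{63}\ln\frac1\delta-1.\qedhere
\]
\end{proof}

\end{document}
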